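# Sharp Thresholds for the Perron-Frobenius Metric on Nonlinear Dynamical Systems in the Unit Disk

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric on dynamical systems should be well defined and should tell systems apart. In this paper, we determine how far these properties extend for the Perron-Frobenius metric of Ishikawa et al. when the rotations in their example are replaced by arbitrary holomorphic self-maps of the unit disk. For every map whose hyperbolic step tends to zero, other than an elliptic automorphism, we find the exact exterior order up to which the metric ignores the initial values and beyond which it determines the orbits. Order three determines every rational map of this kind, order two does not, and no fixed order suffices below $C^3$ smoothness. The limit defining the metric exists for all maps of class $C^{3,\omega}$ if and only if $\omega$ satisfies the Dini condition. Otherwise, a single pair of maps can take every value in $[0,1]$, even under Cesàro-invariant Banach limits. We also give two rational maps for which the finite-data estimator needs exponentially many time steps.

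## 1 Introduction

Classifying time series by the systems that generate them requires a distance between dynamical systems. Martin [12] gave one for ARMA models in terms of cepstra, and De Cock and De Moor [9] expressed it through principal angles. Vishwanathan et al. [17] placed such quantities in the family of Binet-Cauchy kernels, and Chaudhry and Vidal [5] studied versions that do not depend on the initial state. Ishikawa et al. [10] carried the construction to nonlinear systems by means of Perron-Frobenius operators in reproducing kernel Hilbert spaces (RKHSs). Their kernel $\mathscr A_m$ measures the long-time angle between $m$-th exterior products of trajectories, using a Banach limit if necessary. Later work treats random systems [11] and finite-horizon behaviors [16].

The RKHS example solved in [10] uses the Szegő kernel and the linear maps $z\mapsto\alpha z$. There the ordinary limit exists. The kernel $\mathscr A_1$ identifies all contractions, while $\mathscr A_2$ distinguishes them, with a leading term that is free of the initial values. For the Szegő kernel, every holomorphic self-map of the disk has a bounded Perron-Frobenius operator, so one may hope that these features persist for nonlinear maps. We know of no earlier result on this question.

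In this paper, we find where each of these features ends.

- **Discrimination** is governed by a critical order $\nu(f)$, given by a series along one orbit (Theorem 3.2). Every positive integer occurs as a critical order.
- **Existence of the limit** holds throughout the class $C^{3,\omega}$ exactly when $\int_0^1\omega(r)\,dr/r<\infty$ (Theorem 3.7).
- **Independence of the initial values**, for any kernel, forces either a finite-dimensional linear system or a metric that ignores every finite stretch of data (Proposition 4.1).

Section 2 recalls the metric and splits it into two factors. Section 3 states the two thresholds, and Section 4 relates them to existing results. Section 5 gives explicit examples and lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Perron-Frobenius metric in RKHS

Let $k$ be a positive definite kernel with feature map $\phi$, and let $f:\mathcal M\to\mathcal M$ be a dynamical system. Its Perron-Frobenius operator is given by $K_f\phi(x)=\phi(f(x))$. An observable $h=L_h\circ\phi$ with values in a Hilbert space, together with initial values $x_1,\dots,x_m$, gives a triple $D$ in the sense of [10]. Its *trajectories* are the sequences
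$$y_j(t)=L_hK_f^t\phi(x_j)=h(f^t(x_j)),\qquad t\ge0 .$$
We assume that they are linearly independent and denote their span by $W(D)$. As in Sections 4.1 and 5.1 of [10], the number of initial values equals the order $m$.

Put $\langle u,v\rangle_T=\sum_{t<T}\langle u(t),v(t)\rangle$. For large $T$, the kernels of [10] are
$$\mathfrak K_m^T(D,D')=\det\big(\langle y_j,y'_l\rangle_T\big)_{j,l},\qquad A_m^T(D,D')=\frac{|\mathfrak K_m^T(D,D')|^2}{\mathfrak K_m^T(D,D)\,\mathfrak K_m^T(D',D')}.\tag{1}$$
For a Banach limit $\mathcal B$, one sets $\mathscr A_m^{\mathcal B}=\mathcal B\big((A_m^T)_T\big)$, and $\sqrt{1-\mathscr A_m^{\mathcal B}}$ is a pseudo-metric. We write $\mathscr A_m$ when the ordinary limit exists. We call $\mathcal B$ *Cesàro-invariant* if $\mathcal B\mathsf C=\mathcal B$, where $\mathsf C$ replaces a sequence by its arithmetic means. These are the Banach limits singled out in [10, Section 3.2].

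Formula (1), applied to any bases, defines a number $A^T(U,U')$ for any two spaces of sequences of the same finite dimension. It is the product of the squared cosines of their principal angles, and it equals $1$ in dimension zero. The product is at most its smallest factor, so
$$1-A_m^T(D,D')\ \ge\ \operatorname{dist}_T\big(u,W(D')\big)^2/\|u\|_T^2\qquad(0\ne u\in W(D)).\tag{2}$$

**Definition 2.1.** The *transient space* $V(D)$ consists of the square-summable sequences in $W(D)$.

**Proposition 2.2.** *Let $V=V(D)$ and $V'=V(D')$, and let $U,U'$ be any complements of these in $W(D),W(D')$. If $\dim V\ne\dim V'$, then $\mathscr A_m(D,D')=0$. Otherwise,*
$$A_m^T(D,D')=A^\infty(V,V')\,A^T(U,U')+o(1).\tag{3}$$
*In particular, $\mathscr A_m^{\mathcal B}(D,D')=1$ implies $V=V'$. If $V=0$ and every $y_j-y_j'$ is square-summable, then $\mathscr A_m(D,D')=1$.*

*Proof.* See Appendix A. ∎

## 3 Metric on Holomorphic Self-Maps of the Unit Disk

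In this section, $k(z,z')=(1-z\overline{z'})^{-1}$ is the Szegő kernel on the unit disk $\mathbb D$, and $h=\phi$. We realize the feature map as $\phi(z)=(z^n)_{n\ge0}\in\ell^2$. Features of distinct points are linearly independent.

For a holomorphic $f:\mathbb D\to\mathbb D$ and distinct points $\mathbf z=(z_1,\dots,z_m)$, the corresponding triple is $D_{f,\mathbf z}$. We call $\mathbf z$ *non-merging* if the points $f^t(z_j)$ are distinct for each $t$. For nonconstant $f$, almost every tuple is non-merging.

### 3.1 The critical order

We use the following standard facts [1]. Holomorphic self-maps do not increase the distance $\rho(z,z')=|z-z'|/|1-z\overline{z'}|$. A map with a fixed point in $\mathbb D$ is either an *elliptic automorphism*, meaning conjugate to a rotation (possibly the identity), or *attracting*, meaning that all orbits converge exponentially to the fixed point.

For every other map, all orbits converge to a *Denjoy-Wolff point* $\zeta\in\partial\mathbb D$. The step $\rho(f^t(z),f^{t+1}(z))$ then tends to zero either for all $z$ (*zero step*) or for none (*positive step*).

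**Definition 3.1.** If $f$ has no fixed point in $\mathbb D$, put $p_t=f^t(0)$, $\delta_t=\rho(p_t,p_{t+1})$, and
$$E_r(T)=\sum_{t<T}\frac{\delta_t^{2r}}{1-|p_t|^2},\qquad \nu(f)=\min\{r\in\mathbb Z_{\ge0}:E_r(\infty)<\infty\},$$
with $\min\emptyset=\infty$. Put $\nu(f)=1$ for attracting maps and $\nu(f)=\infty$ for elliptic automorphisms. We call $\nu(f)$ the *critical order*.

Always $\nu(f)\ge1$, and maps of positive step have $\nu(f)=\infty$. The next theorem assumes no boundary regularity.

**Theorem 3.2.** *Let $f$ be a holomorphic self-map of $\mathbb D$ and $\mathbf z$ a non-merging $m$-tuple. Then*
$$\dim V(D_{f,\mathbf z})=\max\{m-\nu(f),0\}.$$
*Suppose further that $f$ is attracting or has zero step.*

*(a) If $m\le\nu(f)$, then $\mathscr A_m(D_{f,\mathbf z},D_{f,\mathbf z'})=1$ for every non-merging $\mathbf z'$.*

*(b) Let $m>\nu(f)$, and suppose that $\mathscr A_m^{\mathcal B}(D_{f,\mathbf z},D_{g,\mathbf z'})=1$ for some holomorphic self-map $g$, some $\mathbf z'$ and some $\mathcal B$. Then the sets $\{f^t(z_j)\}_j$ and $\{g^t(z'_j)\}_j$ coincide for every $t\ge0$. If also $\sum_t(1-|f^t(0)|)=\infty$, then $g=f$.*

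*Proof.* See Appendix B. ∎

**Remark 3.3.** More trajectories cannot replace a higher order. With $N>m$ initial values, the kernel $\mathfrak K_m^T$ of [10] is the sum of the determinants in (1) over all $m$-element subsets of the indices. In case (a), the non-merging $N$-tuples $\mathbf z$ and $f(\mathbf z)$ are still at distance zero. This is shown in Appendix B.

### 3.2 Estimation from finite data

We now ask when the estimator $A_m^T$ converges. A *modulus* is a continuous nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(0+)=0$ and $\omega(r)/\sqrt r$ is nonincreasing. It is *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$.

**Definition 3.4.** A holomorphic self-map $f$ is of class $C^{3,\omega}$ if it has a fixed point in $\mathbb D$, or if at its Denjoy-Wolff point
$$f(z)=P(z)+O\big(|z-\zeta|^3\omega(|z-\zeta|)\big)\qquad(z\to\zeta,\ z\in\mathbb D)$$
for a polynomial $P$ of degree at most three. It is *regular* if this holds with a Dini modulus.

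Every rational self-map is regular. When $\zeta\in\partial\mathbb D$, the coordinate $w=(\zeta+z)/(\zeta-z)$ turns $f$ into a self-map $F$ of the right half-plane, and Definition 3.4 becomes
$$F(w)=\lambda w+a+\frac cw+O\Big(\frac{\omega(1/|w|)}{|w|}\Big)\qquad(w\to\infty).\tag{4}$$
Here $\lambda\ge1$ and $\operatorname{Re}F(w)\ge\lambda\operatorname{Re}w$, by the Julia-Wolff lemma.

**Lemma 3.5.** *A regular map without a fixed point in $\mathbb D$ has one of the following types. In types I and II, $\operatorname{Re}\xi(w)>0$.*

| Type | Coefficients | $F^t(w)$ | Step | $\nu$ |
|---|---|---|---|---|
| I | $\lambda>1$ | $\lambda^t(\xi(w)+o(1))$ | positive | $\infty$ |
| II | $\lambda=1$, $a=ib$, $b\in\mathbb R\setminus\{0\}$, $c\ge0$ | $ibt-i(c/b)\log t+\xi(w)+o(1)$ | positive | $\infty$ |
| III | $\lambda=1$, $\operatorname{Re}a>0$ | $(1+o(1))\,at$ | zero | $2$ |
| IV | $\lambda=1$, $a=0$, $c>0$ | $(1+o(1))\sqrt{2ct}$ | zero | $1$ |

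*In types III and IV, $\sum_t(1-|f^t(0)|)=\infty$.*

*Proof.* See Appendix C. ∎

Combining the lemma with Theorem 3.2(b) gives the following statement.

**Proposition 3.6.** *Let $f$ be regular, and either attracting or of zero step. Let $\mathbf z$ be a non-merging tuple of three points. If $\mathscr A_3^{\mathcal B}(D_{f,\mathbf z},D_{g,\mathbf z'})=1$ for a holomorphic self-map $g$, then $g=f$.*

Section 5 shows that the order cannot be lowered, that $C^{2,\beta}$ smoothness is insufficient for every $\beta<1$, and that the condition on the step cannot be dropped.

**Theorem 3.7.** *Let $\omega$ be a modulus.*

*(a) If $\omega$ is Dini, then $A_m^T(D_{f,\mathbf z},D_{g,\mathbf z'})$ converges for all $f,g$ of class $C^{3,\omega}$, all $m$, and all $\mathbf z,\mathbf z'$.*

*(b) If $\omega$ is not Dini, there are injective maps $f_\pm\in C^3(\overline{\mathbb D})$ of class $C^{3,\omega}$ and points $z_\pm$ with the following property. For every $m$, the delay tuples $\mathbf z_\pm=(f_\pm^j(z_\pm))_{j=0}^{m-1}$ satisfy*
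$$\big\{\mathscr A_m^{\mathcal B}(D_{f_+,\mathbf z_+},D_{f_-,\mathbf z_-}):\mathcal B\text{ Cesàro-invariant}\big\}=[0,1].$$

*Proof.* See Appendices D and E. ∎

The proof of (a) also evaluates the last factor in (3). Suppose that $f,g$ share a boundary Denjoy-Wolff point and a type, and that $\dim U=\dim U'=d$. Put
$$\kappa(a,a')=\frac{4\operatorname{Re}a\operatorname{Re}a'}{|a+\overline{a'}|^2},\qquad Q(\boldsymbol\xi,\boldsymbol\xi')=\frac{\big|\det\big(1/(\xi_j+\overline{\xi'_l})\big)\big|^2}{\det\big(1/(\xi_j+\overline{\xi_l})\big)\det\big(1/(\xi'_j+\overline{\xi'_l})\big)},$$
where $\boldsymbol\xi,\boldsymbol\xi'$ list the distinct values of $\xi,\xi'$ at the initial points. Then
$$\lim_{T\to\infty}A^T(U,U')=\begin{cases}Q(\boldsymbol\xi,\boldsymbol\xi')&\text{type I with }\lambda=\lambda',\\ Q(\boldsymbol\xi,\boldsymbol\xi')&\text{type II with }(b,c)=(b',c'),\\ \kappa(a,a')^{d^2}&\text{type III, where }d\in\{1,2\},\\ \kappa(\sqrt c,\sqrt{c'})&\text{type IV}.\end{cases}\tag{5}$$
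In every other case where at least one of the two regular maps has no fixed point in $\mathbb D$, we have $\mathscr A_m=0$.

## 4 Relation to Existing Results

### 4.1 Relation to Martin's metric

For an observable linear system of dimension $m$, the space $W(D)$ does not depend on the initial values. If the system is stable, then $V(D)=W(D)$, and the first factor in (3) is the quantity studied in [9, 12]. Thus (3) is a nonlinear counterpart of the factorization over stable and unstable roots in [10, Section 4.1].

Martin's metric is both free of the initial values and sensitive to transients. The next proposition shows that only linear systems have this combination, whatever the kernel and the observable.

**Proposition 4.1.** *Suppose that $(f,h)$ has $m$ linearly independent trajectories, and that $\mathscr A_m^{\mathcal B}=1$ between any two such $m$-tuples. Then one of the following holds.*

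*(i) There are linear maps $\mathbf A,\mathbf C$ defined on $\mathbb C^m$ and a map $\eta:\mathcal M\to\mathbb C^m$ with $\eta\circ f=\mathbf A\eta$ and $h=\mathbf C\eta$.*

*(ii) Each of these triples $D$ has $V(D)=0$. It is therefore at distance zero from every triple whose trajectories differ from its own by square-summable sequences.*

*Proof.* The span of all trajectories is invariant under the time shift. If it has dimension $m$, let $\eta(x)$ be the trajectory of $x$, let $\mathbf A$ be the shift, and let $\mathbf C$ be evaluation at time zero. This gives (i).

Otherwise, choose $m+1$ independent trajectories. By Proposition 2.2, all the triples have the same transient space. It lies in the span of any $m$ of the chosen trajectories, so it is zero. The last assertion of Proposition 2.2 now gives (ii). ∎

For the contractions $z\mapsto\alpha z$ with $0<|\alpha|<1$, Theorem 3.2(b) shows that $\mathscr A_2$ distinguishes any two different sets of initial values. The independence observed in [10, Section 5.1] therefore holds only to leading order.

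### 4.2 Relation to iteration theory

Our analysis of a single orbit rests on the linear models of Pommerenke [14], Baker and Pommerenke [2], and Cowen [7]. The orbit expansions in Lemma 3.5 are of the kind obtained by Bourdon and Shapiro [3] under $C^{3+\varepsilon}$ assumptions. The inequality $c>0$ in type IV is a form of the Burns-Krantz theorem [4]. We claim no novelty for these facts and include short proofs where convenient.

Integral representations are also a standard way to control the speed of one orbit; see Cruz-Zamorano and Zarvalis [8]. We use two representing measures whose tails alternately dominate, so that two orbits repeatedly overtake each other. The new results here are the factorization (3), the critical order, the sharp condition for the existence of the metric, and the lower bounds below.

## 5 Illustrative Examples

### 5.1 Rational maps

Consider
$$f(z)=\frac{1+z^2}{2},\qquad g(z)=\frac{1+z}{3-z}.$$
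Their half-plane forms are $w+1+1/w$ and $w+1$, so both have type III with $a=1$. By Theorem 3.2, (5) and Proposition 3.6,
$$\mathscr A_1=\mathscr A_2=1,\qquad \mathscr A_3<1$$
for all non-merging initial values. The two orders used in the experiments of [10] thus cannot distinguish this quadratic polynomial from a Möbius map in the limit.

The convergence is also slow. Take $\mathbf z=(0,1/2)$ for both maps. This tuple is non-merging, since both maps send $[0,1)$ injectively into itself. At time one, the two sets of states are $\{1/2,5/8\}$ and $\{1/3,3/5\}$, which are disjoint. Hence $u=y_2-y_1$ stays a fixed positive distance from $W(D_{g,\mathbf z})$ for $T\ge2$. By (9) below, $\|u\|_T^2=O(E_1(T))=O(\log T)$. Inequality (2) gives a constant $c_0>0$ such that
$$|A_2^T-\mathscr A_2|\ge \frac{c_0}{\log T}\qquad(T\ge2).$$
The estimator therefore needs $T\ge e^{c_0/\varepsilon}$ to reach a small error $\varepsilon$.

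For type I, no order helps. By (5), a regular map of type I with non-merging initial values $w_j$ is at distance zero from the Möbius map $w\mapsto\lambda w$ started at the points $\xi(w_j)$.

### 5.2 Maps just below $C^3$

Let $n\ge2$, $\beta=1-3/(2n)$, and
$$F(w)=w+i+(w+1)^{-\beta}.$$
The corresponding self-map of the disk belongs to the Hölder class $C^{2,\beta}(\overline{\mathbb D})$. Along the orbit $w_t=F^t(1)$, the last term has modulus at most $2^{-\beta}$. Thus $w_t\to\infty$, and so $w_t\sim it$. Then
$$\operatorname{Re}(w_{t+1}-w_t)\sim\cos(\pi\beta/2)\,t^{-\beta},$$
which gives $\operatorname{Re}w_t\asymp t^{1-\beta}$ and $\delta_t\asymp t^{\beta-1}$. By (12) below, the terms of $E_r$ have size $t^{2-(2r+1)(1-\beta)}$. They are summable exactly when $r\ge n$.

Hence $\nu=n$. For each $\beta_0<1$, the zero-step maps in $C^{2,\beta_0}(\overline{\mathbb D})$ therefore require arbitrarily large orders.

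### 5.3 Quadratic polynomials with the Gaussian kernel

For the Gaussian kernel $e^{-|z-z'|^2}$ on $\mathbb C$, with $h=\phi$, the required order is unbounded even for quadratic polynomials near a fixed point. Here $K_f$ is used only on the span of the features.

Let $f(z)=\alpha z+z^2$ with $\alpha=e^{2\pi i/q}$. Since $f$ has one finite critical point, it has one cycle of attracting petals at $0$. Thus $f^q(z)-z$ vanishes to order exactly $q+1$, and there is an orbit of distinct points with $|x_t|\asymp t^{-1/q}$ [13, §10]. Let $D$ and $D'$ have the initial values $(x_0,\dots,x_{m-1})$ and $(x_q,\dots,x_{q+m-1})$.

**Proposition 5.1.** *We have $\mathscr A_m(D,D')=1$ for $m\le q$, whereas $\mathscr A^{\mathcal B}_{q+1}(D,D')<1$ for every $\mathcal B$.*

*Proof.* The feature map is Lipschitz, so $v(t)=\phi(x_{t+q})-\phi(x_t)=O(t^{-1-1/q})$ is square-summable.

Suppose that $\sum_{j<m}\gamma_j\phi(x_{t+j})$ is square-summable. Pairing it with the RKHS element $z^re^{-|z|^2}$ shows that $x_t^r\big(\sum_j\gamma_j\alpha^{rj}+o(1)\big)$ is square-summable. For $0\le r\le q/2$, this forces $\sum_j\gamma_j\alpha^{rj}=0$. Using $\bar z^re^{-|z|^2}$ gives the same conclusion for $\alpha^{-r}$. Hence $X^q-1$ divides $\sum_j\gamma_jX^j$.

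For $m\le q$, it follows that $V(D)=0$, while the trajectories of $D$ and $D'$ differ by shifts of $v$. For $m=q+1$, the two transient spaces are spanned by $v$ and $v(\cdot+q)$. These are not proportional, since $x_0,x_q,x_{2q}$ are distinct. Proposition 2.2 gives both claims. ∎

## 6 Conclusions

We located two thresholds for the Perron-Frobenius metric with the Szegő kernel. For attracting and zero-step maps, the metric passes at the critical order from ignoring the initial values to determining the orbits. Its defining limit exists under a Dini condition at the third derivative, and this condition cannot be weakened within the scale $C^{3,\omega}$.

It remains open to characterize the individual maps that can be compared with every holomorphic self-map without a Banach limit. It would also be useful to determine critical orders in several variables.

# Supplementary Document

Implicit constants below may depend on the maps and the initial values, but not on $t$ or $T$.

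## A Proof of Proposition 2.2

Fix a norm on $U$. For each nonzero $u\in U$, the quantity $\|u\|_T$ increases to infinity. By compactness, it does so uniformly on the unit sphere. For a square-summable $v$ and $T_0\le T$,
$$\frac{|\langle u,v\rangle_T|}{\|u\|_T}\le\frac{\|u\|_{T_0}}{\|u\|_T}\,\|v\|_{T_0}+\Big(\sum_{t\ge T_0}\|v(t)\|^2\Big)^{1/2}.$$
Letting $T\to\infty$ and then $T_0\to\infty$ shows that the left side tends to zero uniformly in $u$. The same holds for $U'$.

Choose a basis of $W(D)$ consisting of an $\ell^2$-orthonormal basis of $V$ and a $\langle\cdot,\cdot\rangle_T$-orthonormal basis of $U$. Do the same for $D'$. Both Gram matrices tend to the identity. The cross-Gram matrix is bounded and differs by $o(1)$ from a block diagonal matrix, whose blocks have sizes $\dim V\times\dim V'$ and $\dim U\times\dim U'$.

If these blocks are not square, that matrix is singular. Otherwise its determinant factors, which gives (3). Also, $A^\infty(V,V')=1$ only when $V=V'$.

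For the last assertion, $\|\sum_j\gamma_jy_j\|_T\to\infty$ uniformly for $|\gamma|=1$, while $\|\sum_j\gamma_j(y_j-y_j')\|_T$ stays bounded. All principal angles therefore tend to zero. ∎

## B Proof of Theorem 3.2

Put $p_t=f^t(0)$ and $M_t(x)=(x+p_t)/(1+\overline{p_t}x)$. Direct substitution in the Szegő kernel gives
$$\Big\|\sum_j\gamma_j\phi(M_t(x_j))\Big\|^2=\frac1{1-|p_t|^2}\Big\|\sum_j\gamma_j(1+\overline{p_t}x_j)\phi(x_j)\Big\|^2.\tag{6}$$

### B.1 Elliptic automorphisms and positive step

**Lemma B.1.** *For these maps, two non-merging orbits satisfy $\inf_t\rho(f^t(z),f^t(z'))>0$.*

*Proof.* An automorphism is an isometry, so suppose that $f$ has positive step, with $\delta_t\downarrow\delta>0$. The map $f_t=M_{t+1}^{-1}\circ f\circ M_t$ fixes $0$ and sends $M_t^{-1}(p_{t+1})$, of modulus $\delta_t$, to a point of modulus $\delta_{t+1}$. By the Schwarz lemma, every limit point of $(f_t)$ is a rotation.

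Fix $R<1$ larger than $|z|$, $|z'|$ and $\delta_0$. For all $t$ from some $t_0$ on, $f_t$ maps $R\mathbb D$ injectively into itself. Any limit point of the compositions $f_t\circ\dots\circ f_{t_0}$ fixes $0$ and takes a value of modulus $\delta$. By Hurwitz's theorem, it is injective on $R\mathbb D$. It therefore separates $M_{t_0}^{-1}(f^{t_0}(z))$ from $M_{t_0}^{-1}(f^{t_0}(z'))$. The distances in the lemma are nonincreasing, so the claim follows. ∎

The points $M_t^{-1}(f^t(z_j))$ have moduli at most $|z_j|$ and, by the lemma, stay apart. Formula (6) and compactness give
$$\Big\|\sum_j\gamma_jy_j(t)\Big\|\gtrsim|\gamma|.\tag{7}$$
Hence $V=0$, as claimed.

### B.2 Attracting maps

All trajectories converge exponentially to the same nonzero vector. Thus
$$V=\Big\{\sum_j\gamma_jy_j:\sum_j\gamma_j=0\Big\},$$
which has dimension $m-1$. Statement (a), in which $m=1$, is immediate.

For (b), choose distinct nonzero $\gamma_j$ with sum zero. Proposition 2.2 gives $\sum_j\gamma_jy_j=\sum_j\gamma'_jy'_j$ for some $\gamma'$. At each time, independence of the features forces the two sets of states to agree, with matching coefficients. The coefficients are distinct, so after a single relabeling $f^t(z_j)=g^t(z_j')$ for all $j,t$.

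Since $m\ge2$ and the orbits do not merge, one orbit never reaches the fixed point. Then $f=g$ on a set accumulating in $\mathbb D$, so $f=g$.

### B.3 Zero step: the transient space

We use the following published result, in the form recorded in [6, Theorems 2.5 and 2.9].

> If $f$ has zero step, there is a holomorphic $\sigma:\mathbb D\to\mathbb C$ with $\sigma(0)=0$ and $\sigma\circ f=\sigma+1$ that is injective on $\Sigma=\{z:\rho(z,f(z))<1/3\}$.

When $\delta_t<1/9$, the triangle inequality gives $M_t(\frac19\mathbb D)\subset\Sigma$. The function $\chi_t=\sigma\circ M_t-t$ is then injective on $\frac19\mathbb D$. It vanishes at $0$ and equals $1$ at a point of modulus $\delta_t$. Koebe's growth theorem gives $|\chi_t'(0)|\sim1/\delta_t$.

By the one-quarter theorem, for large $t$ the inverse $\psi_t$ is defined on $|s|<1/(40\delta_t)$ and is bounded there by $1/9$. On bounded sets,
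$$\psi_t(s)=d_ts+O(\delta_t^2),\qquad |d_t|\sim\delta_t.$$
For each fixed $z$ and all large $t$,
$$f^t(z)=M_t\big(\psi_t(\sigma(z))\big),\tag{8}$$
because both sides lie in $\Sigma$ and have the same image under $\sigma$. In particular, non-merging points have distinct values of $\sigma$.

The $\ell^2$-valued function $\Phi_t(s)=(1+\overline{p_t}\psi_t(s))\phi(\psi_t(s))$ is holomorphic, with norm at most $2$, on $|s|<1/(40\delta_t)$. Its $r$-th coordinate is $d_t^r(s^r+O(\delta_t))$ on bounded sets.

For any finite list of initial points, put
$$s_j=\sigma(z_j),\qquad u=\sum_j\gamma_jy_j,\qquad \mu_r=\sum_j\gamma_js_j^r.$$
By (6) and (8), $\|u(t)\|^2=(1-|p_t|^2)^{-1}\|\sum_j\gamma_j\Phi_t(s_j)\|^2$ for large $t$. Cauchy's estimates for the Taylor series of $\Phi_t$ give
$$\|u(t)\|^2\lesssim\frac{|\gamma|^2\delta_t^{2r}}{1-|p_t|^2}\qquad\text{if }\mu_0=\dots=\mu_{r-1}=0.\tag{9}$$
Since every $\delta_t$ is positive, (9) holds for all $t$ after enlarging the constant. In the other direction, the $r$-th coordinate alone gives, for each fixed $r$ and large $t$,
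$$\|u(t)\|\ge\frac{|d_t|^r\big(|\mu_r|-O(|\gamma|\delta_t)\big)}{\sqrt{1-|p_t|^2}}.\tag{10}$$

Thus $u$ is square-summable exactly when $\mu_r=0$ for all $r<\nu(f)$. For a non-merging tuple the $s_j$ are distinct, so the Vandermonde determinant gives the dimension formula.

### B.4 Zero step: statement (a)

Let $J:W(D_{f,\mathbf z})\to W(D_{f,\mathbf z'})$ be the linear isomorphism that preserves $\mu_0,\dots,\mu_{m-1}$. Applying (9) to the combined list of points gives
$$\|u-Ju\|_T^2\lesssim|\gamma|^2E_m(T).$$
We have $\max_{r<m}|\mu_r|\gtrsim|\gamma|$ and $E_{m-1}(\infty)=\infty$. Hence (10) gives $\|u\|_T^2\gtrsim|\gamma|^2E_{m-1}(T)$ for large $T$. Since $\delta_t\to0$, we also have $E_m(T)=o(E_{m-1}(T))$. Thus $\|u-Ju\|_T=o(\|u\|_T)$ uniformly in $u$, and all principal angles tend to zero.

For Remark 3.3, take $\mathbf z'=f(\mathbf z)$. Then $s_j'=s_j+1$, so the two Vandermonde determinants agree. Consequently $\bigwedge^mJ$ sends $y_1\wedge\dots\wedge y_m$ to $y_1'\wedge\dots\wedge y_m'$, and these vectors differ by a relative error $o(1)$. Summing over the $m$-element subsets of an $N$-tuple proves the remark. For attracting maps it is immediate, since $m=1$ and all trajectories have the same limit.

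### B.5 Zero step: statement (b)

Take $\gamma_j=\prod_{l\ne j}(s_j-s_l)^{-1}$. These coefficients are nonzero, and $\mu_r=0$ for $r\le m-2$. Hence $\sum_j\gamma_jy_j\in V$, and by Proposition 2.2 it equals some $\sum_j\gamma'_jy_j'$. Independence of the features shows that the two sets of states coincide at each time.

It follows that $g$ has the same Denjoy-Wolff point as $f$. Let $F,G$ be the half-plane forms, and let $w_{j,t}$ be the coordinate of $f^t(z_j)$. There are permutations $\pi_t$ with $G(w_{j,t})=w_{\pi_t(j),t+1}$.

Since $\operatorname{Re}(G(w)-w)\ge0$, the Schwarz-Pick lemma gives
$$|G'(w)-1|\le\frac{\operatorname{Re}(G(w)-w)}{\operatorname{Re}w}.$$
By (8), the $\rho$-distances between all the points $w_{j,t},w_{l,t+1}$ tend to zero. The right side therefore tends to zero at $w_{1,t}$. By Harnack's inequality, it does so uniformly on the convex set $\{w:\rho(w,w_{1,t})\le1/2\}$. Hence, for $j\ne l$,
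$$\frac{w_{\pi_t(j),t+1}-w_{\pi_t(l),t+1}}{w_{j,t}-w_{l,t}}\to1.$$

On the other hand, (8) and Koebe's distortion theorem give the Baker-Pommerenke relation
$$\frac{F^t(w_1)-F^t(w_2)}{F^t(w_3)-F^t(w_4)}\to\frac{s_1-s_2}{s_3-s_4}\tag{11}$$
for any four points whose $\sigma$-values $s_1,\dots,s_4$ satisfy $s_3\ne s_4$. There are only finitely many permutations, so $s_{\pi_t(j)}-s_{\pi_t(l)}=s_j-s_l$ for large $t$. Thus $s_{\pi_t(j)}-s_j$ does not depend on $j$. Its sum over $j$ is zero, so $\pi_t$ is the identity.

The bounded function $g-f$ therefore vanishes at the distinct points $f^t(z_1)$ for all large $t$. We have $1-|f^t(z_1)|\asymp1-|p_t|$. If the series in (b) diverges, these zeros violate the Blaschke condition, and $g=f$. ∎

## C Proof of Lemma 3.5

In half-plane coordinates,
$$k(z,z')=\frac{(w+1)(\overline{w'}+1)}{2(w+\overline{w'})},\qquad \rho(z,z')=\frac{|w-w'|}{|w+\overline{w'}|}.\tag{12}$$
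Put $w_t=F^t(w)$, so that $w_t\to\infty$.

If $\lambda>1$, then $w_{t+1}=\lambda w_t+O(1)$. Thus $\lambda^{-t}w_t$ converges, and the real part of the limit is at least $\operatorname{Re}w$. This is type I.

If $\lambda=1$, then $\operatorname{Re}a\ge0$ and $w_t/t\to a$. This covers type III.

Suppose now that $\lambda=1$ and $\operatorname{Re}a=0$. The function $\Gamma(w)=F(w)-w-a$ has nonnegative real part, and $w\Gamma(w)\to c$. Taking limits along rays gives $\operatorname{Re}(ce^{-i\vartheta})\ge0$ for $|\vartheta|<\pi/2$, so $c\ge0$.

If $a=ib\ne0$, then (4) first gives $w_t=ibt+O(\log t)$, and then
$$w_{t+1}-w_t=ib+\frac{c}{ibt}+O\Big(\frac{\log t}{t^2}+\frac{\omega(1/t)}t\Big).$$
The error is summable by the Dini condition. This gives type II, with $\operatorname{Re}\xi(w)=\lim\operatorname{Re}w_t\ge\operatorname{Re}w$.

If $a=0$, Harnack's inequality gives $x\operatorname{Re}\Gamma(x)\ge\operatorname{Re}\Gamma(1)$ for $x\ge1$. Thus $c=0$ would force $\Gamma=0$, making $f$ the identity. Hence $c>0$, and $w_{t+1}^2-w_t^2\to2c$ gives type IV.

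By (12), types I and II have positive step. In types III and IV, $\delta_t\asymp1/t$, while $(1-|p_t|^2)^{-1}$ has size $t$ and $\sqrt t$, respectively. The remaining assertions follow. ∎

## D Proof of Theorem 3.7(a)

**Orbits that separate.** Let $B$ be the finite Blaschke product with zeros $x_1,\dots,x_m$. The function
$$x\mapsto B(x)\frac{\sqrt{1-|z|^2}}{1-\bar zx}$$
has $H^2$-norm one, vanishes at each $x_l$, and has modulus $|B(z)|\,\|\phi(z)\|$ at $z$. Therefore
$$\operatorname{dist}\big(\phi(z),\operatorname{span}_l\phi(x_l)\big)\ge\|\phi(z)\|\prod_l\rho(z,x_l).$$

Suppose that $\rho(f^t(z_1),g^t(z_1'))\to1$. The orbits of $g$ stay at bounded hyperbolic distance from each other, so the same holds for every $z_l'$. Summing the squared inequality over $t$ and applying (2) to $y_1$ gives $\mathscr A_m=0$.

This settles the case where exactly one map has a fixed point in $\mathbb D$, and the case of distinct boundary Denjoy-Wolff points. For a common boundary point, use
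$$1-\rho^2=\frac{4\operatorname{Re}w\operatorname{Re}w'}{|w+\overline{w'}|^2}.$$
In the four types, the real parts have sizes $\lambda^t$, $1$, $t$ and $\sqrt t$. Hence the orbits separate if the types or the values of $\lambda$ differ. In type II they also separate if $(b,c)\ne(b',c')$, because the difference of the imaginary parts diverges.

**Choice of complements.** Trajectories of merging orbits differ by a finitely supported sequence. Keep one initial point from each class of merging orbits, and let $n$ be the number kept. By the descriptions of $V$ in Appendix B, the first $d=\min\{n,\nu(f)\}$ of these trajectories span a complement $U$. Define $U'$ in the same way. By Proposition 2.2, it remains to prove that $A^T(U,U')$ converges when the dimensions agree.

**Two maps with interior fixed points.** For an attracting map, each trajectory converges. For an elliptic automorphism, a trajectory has the form $\phi(M(\alpha^tx))$ with $M$ an automorphism and $|\alpha|=1$. Expanding $\phi\circ M$ in a Taylor series writes it as $\sum_r\alpha^{rt}v_r$ with $\sum_r\|v_r\|<\infty$.

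All Gram and cross-Gram matrices, divided by $T$, therefore converge. The limiting Gram matrices on $U,U'$ are positive definite, by (7) or because $d=1$. Hence $A^T(U,U')$ converges.

**Types I and II with matching parameters.** By (12), $\langle y_j(t),y'_l(t)\rangle$ is asymptotic, respectively, to
$$\frac{\lambda^t}{2}\,\frac{\xi_j\overline{\xi_l'}}{\xi_j+\overline{\xi_l'}}\qquad\text{and}\qquad\frac{b^2t^2}{2}\,\frac1{\xi_j+\overline{\xi_l'}}.$$
The $\xi_j$ are distinct by Lemma B.1, and so are the $\xi'_j$. The limiting Gram matrices are thus positive definite. Summing over $t$ gives the limit $Q(\boldsymbol\xi,\boldsymbol\xi')$.

**Type III.** We have
$$\langle y_1,y_1'\rangle_T\sim \frac{T^2a\overline{a'}}{4(a+\overline{a'})}.$$
This gives the limit $\kappa(a,a')$ when $d=1$.

When $d=2$, put $u=y_2-y_1$ and $u'=y_2'-y_1'$. By (11) and $w_{1,t+1}-w_{1,t}\to a$, the difference $w_{2,t}-w_{1,t}$ tends to $e=a(s_2-s_1)\ne0$. Define $e'$ likewise. The function $\tilde k(w,v)=(w+1)(v+1)/(2(w+v))$ satisfies
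$$\partial_w\tilde k=\frac{v^2-1}{2(w+v)^2},\qquad\partial_w\partial_v\tilde k=\frac{wv+1}{(w+v)^3}.$$
Integrating these derivatives along the segments between the orbits and summing over $t$ gives
$$\langle u,y_1'\rangle_T=O(T),\qquad\langle y_1,u'\rangle_T=O(T),\qquad\langle u,u'\rangle_T\sim\frac{e\overline{e'}\,a\overline{a'}}{(a+\overline{a'})^3}\log T.$$
The same formulas apply within each system. After dividing $y_1,y_1'$ by $T$ and $u,u'$ by $\sqrt{\log T}$, all three matrices have invertible diagonal limits. The two diagonal entries contribute $\kappa(a,a')$ and $\kappa(a,a')^3$, so the limit is $\kappa(a,a')^4$.

**Type IV.** Here $d=1$, and
$$\langle y_1(t),y_1'(t)\rangle\sim\sqrt{t/2}\,\frac{\sqrt{cc'}}{\sqrt c+\sqrt{c'}}.$$
The limit is $\kappa(\sqrt c,\sqrt{c'})$. This proves (a) and (5). ∎

## E Proof of Theorem 3.7(b)

**Two measures.** The function $\Omega(v)=\omega(e^{-v})$ decreases to zero on $[0,\infty)$ and has infinite integral. We choose $0=v_0<v_1<\cdots$ tending to infinity. On $[v_n,v_{n+1})$, put
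$$(\theta_+(v),\theta_-(v))=\begin{cases}(\Omega(v),\Omega(v_{n+1}))&n\text{ even},\\(\Omega(v_{n+1}),\Omega(v))&n\text{ odd},\end{cases}$$
and let $\Lambda_\pm(v)=\int_0^v\theta_\pm$. By monotone convergence, $\int_{v_n}^{L}(\Omega(v)-\Omega(L))\,dv\to\infty$ as $L\to\infty$. We can therefore choose $v_{n+1}$ so that
$$(-1)^n(\Lambda_+-\Lambda_-)(v_{n+1})\ge n.\tag{13}$$

Both $\theta_\pm$ are nonincreasing, right-continuous and at most $\Omega$. Thus there are probability measures $\tau_\pm$ on $[1,\infty)$ with $\tau_\pm((e^v,\infty))=\theta_\pm(v)$ for $v\ge0$.

**The maps.** Define
$$F_\pm(w)=w+i+S_\pm(w),\qquad S_\pm(w)=\int\frac{d\tau_\pm(s)}{w+s},$$
and let $f_\pm$ be their disk forms with $\zeta=1$. We omit the signs for now.

On the right half-plane, $\operatorname{Re}S>0$ and $|S'|<1$. Hence $F$ is an injective self-map. Along an orbit, $|S(w_t)|\le1/(1+\operatorname{Re}w_0)<1$. So $\operatorname{Im}w_t$ grows at least linearly, and the Denjoy-Wolff point is $\infty$.

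For $|\arg w|\le3\pi/4$, we have $|w+s|\gtrsim\max\{|w|,s\}$. Therefore, for large $w$ in this sector,
$$|wS(w)-1|\lesssim\int\min\{1,s/|w|\}\,d\tau(s)\le\frac1{|w|}\Big(1+\int_1^{|w|}\omega(1/r)\,dr\Big)\lesssim\omega(1/|w|).$$
The last step uses the monotonicity of $\omega(r)/\sqrt r$. This proves (4) with $\lambda=c=1$ and $a=i$, so $f$ is of class $C^{3,\omega}$.

The map $f$ is holomorphic near $\overline{\mathbb D}\setminus\{1\}$. The sector is wider than the half-plane, so the expansion of $f$ holds on disks of radius comparable to $|z-1|$ about points $z\in\overline{\mathbb D}$ near $1$. Cauchy's estimates give $f\in C^3(\overline{\mathbb D})$.

**The orbits.** On the closed half-plane, $|S(w)|\le1/|w|$ and $|S'(w)|\le1/|w|^2$. Thus $w_t=it+O(\log t)$, and
$$S(w_t)=\int_t^{t+1}S(ir)\,dr+O(t^{-2}\log t).$$
Moreover, $\int_0^tS(ir)\,dr=-i\int\log(1+it/s)\,d\tau(s)$. The difference $\log(1+it/s)-\log^+(t/s)$ is uniformly bounded and tends to $i\pi/2$ for each $s$. Finally,
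$$\int\log^+(t/s)\,d\tau(s)=\log t-\Lambda(\log t).$$
Dominated convergence now gives
$$F_\pm^t(w)=it-i\log t+i\Lambda_\pm(\log t)+\xi_\pm(w)+o(1)\tag{14}$$
for some $\xi_\pm(w)$, and $\xi_\pm\circ F_\pm=\xi_\pm+i$.

The function $\operatorname{Re}\xi_\pm$ is a finite increasing limit of harmonic functions, so it is continuous. It is also at least $\operatorname{Re}w$, so its range contains a half-line. Choose $w_\pm$ with $\operatorname{Re}\xi_+(w_+)=\operatorname{Re}\xi_-(w_-)=x>0$, and let $z_\pm$ be the corresponding points of the disk.

**The estimator.** Put
$$\Delta(t)=\Lambda_+(\log t)-\Lambda_-(\log t)+\operatorname{Im}\big(\xi_+(w_+)-\xi_-(w_-)\big).$$
By (12) and (14), the delay trajectories satisfy
$$\langle y_j^+(t),y_l^-(t)\rangle=\frac{t^2}2\Big(\frac1{2x+i(j-l)+i\Delta(t)}+o(1)\Big).$$
Within each system, the same formula holds with $\Delta$ replaced by zero.

Since $\theta_\pm\to0$, for every $\varepsilon>0$ we have $\Delta(t)-\Delta(T)\to0$ uniformly for $\varepsilon T\le t\le T$. Summing over $t$ therefore gives
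$$A_m^T=R_m(\Delta(T))+o(1),\qquad R_m(\Delta)=\frac{\big|\det\big(1/(2x+i(j-l)+i\Delta)\big)\big|^2}{\big(\det\big(1/(2x+i(j-l))\big)\big)^2}.$$
The function $R_m$ is continuous, equals $1$ at zero, and vanishes at $\pm\infty$. By (13), the sequence $\Delta(T)$ is unbounded in both directions, and its increments tend to zero. Every point of $[0,1]$ is thus a cluster value of $\mathbf A_m=(A_m^T)_T$. The same slow variation shows that $\mathsf C\mathbf A_m-\mathbf A_m$ tends to zero.

**The Banach limits.** We finish with a standard fixed point argument for invariant Banach limits; compare [15]. Fix $r\in[0,1]$. Consider the positive unital functionals $\ell$ on $\ell^\infty$ that vanish on null sequences and satisfy $\ell(\mathbf A_m)=r$. They form a convex weak-* compact set. It is nonempty, since it contains an ultrafilter limit along a subsequence on which $A_m^T\to r$.

This set is invariant under $\ell\mapsto\ell\mathsf C$. The Markov-Kakutani theorem gives an element $\mathcal B$ with $\mathcal B\mathsf C=\mathcal B$. The operator $\mathsf C$ sends the difference between a bounded sequence and its shift to a null sequence, so $\mathcal B$ is shift invariant. It is a Cesàro-invariant Banach limit with $\mathscr A_m^{\mathcal B}=r$. ∎
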